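# On the gain from coupling Dantzig-Wolfe and Fenchel decompositions: sublinear oracle bounds for approximate packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dantzig-Wolfe decomposition asks a polytope for columns, and Fenchel decomposition asks it for cuts. Experiments suggest that asking for both is better. We prove this for packing relaxations in $n$ variables, in the model where each pricing or directional separation sub-problem counts as one oracle call and master problems are free. With one kind of sub-problem, any constant-factor approximation needs $\Omega(n)$ calls in the worst case. With both, a randomized method reaches a factor $1+\varepsilon$ with $\tilde O(n^{2/3}/\varepsilon^2)$ expected calls on every 0/1 packing polytope. On stable set polytopes of perfect graphs it needs $\tilde O(\sqrt n/\varepsilon^2)$ calls, which is nearly optimal in $n$. Randomization is essential, since deterministic methods need $\Omega(n)$ calls for any fixed factor below 2. For fixed factors above 2 we determine the whole trade-off up to logarithms: the product of the two numbers of calls must be of order $n$, and every such split is attained deterministically.

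## 1 Introduction

Decomposition methods strengthen the relaxation of an integer program by replacing some of its constraints with the convex hull $Q$ of their integer solutions. The method of Dantzig and Wolfe [5] explores $Q$ from the inside with a pricing sub-problem. Fenchel decomposition, due to Boyd [2], explores it from the outside with a separation sub-problem. Both compute the same bound, and the two sub-problems are polynomially equivalent [13].

Lamothe, Haït, Rachelson, Contardo and Gendron [19] proposed to run the two decompositions together, linked by a directional normalization. On unsplittable flow instances with many commodities, their method converged much faster than either decomposition. This raises a question that is independent of any implementation: can a method using both sub-problems solve substantially fewer of them than *every* method using only one?

For a single kind of sub-problem the situation is well understood. About $n$ calls suffice at fixed accuracy, up to logarithms, by price-directive methods [10, 12] or by the cutting plane method of Vaidya [23]. Plotkin, Shmoys and Tardos [22] obtain fewer calls when a width parameter is small, but this parameter can be of order $n$. Grigoriadis and Khachiyan [12] and Klein and Young [17] give lower bounds for price-directive methods. Dong et al. [6] maintain both an inner and an outer approximation with a separation oracle, and use nearly linearly many calls.

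Gains from two-sided access are known for matrix games. Grigoriadis and Khachiyan [11] solve an explicit game by reading a few random rows and columns, and they show that deterministic methods cannot do so. Koufogiannakis and Young [18] extend this coupling to explicit packing and covering programs. Hazan and Koren [14] obtain a quadratic gain from best-response oracles, measured in the number of pure strategies. In a decomposition method, the rows and columns are the facets and vertices of $Q$. There can be exponentially many of them, and they are reached only through the sub-problems. To our knowledge, no bound sublinear in $n$ was known in this setting.

Our contributions concern packing polytopes, a class that contains the 0/1 knapsack polytopes.

- We give a randomized coupling that reaches a factor $1+\varepsilon$ with $\tilde O(n^{\theta}/\varepsilon^2)$ expected calls. Here $\theta=2/3$ for 0/1 polytopes, $\theta=1/2$ for perfect graphs, and $\theta=3/4$ without any integrality assumption.
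- For every $b$, we give a deterministic coupling that reaches a factor $2+\varepsilon$ with $\tilde O(n/(b\varepsilon^2))$ pricing calls and $\tilde O(b/\varepsilon^2)$ separation calls.
- We prove that any constant-factor method with $T_P$ pricing calls and $T_S$ separation calls has $(T_P+1)(T_S+1)=\Omega(n)$.
- We prove that deterministic methods need $\Omega(n)$ calls for any fixed factor below 2, even with both oracles and on knapsack polytopes.

For 0/1 packing polytopes and a fixed factor $\alpha$, the worst-case numbers of calls are therefore as follows.

| | One oracle, even randomized | Both, deterministic | Both, randomized |
|---|---|---|---|
| $1<\alpha<2$ | $\Omega(n)$ | $\Omega(n)$ | $\Omega(\sqrt n)$ and $\tilde O(n^{2/3})$ |
| $\alpha>2$ | $\Omega(n)$ | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(\sqrt n)$ |

These results count sub-problems and not running time. If separation is itself implemented by pricing calls, as in [19], our lower bound shows that $\Omega(n)$ pricing calls remain necessary in total. Our methods also use a convex master problem, so we make no claim on the convergence of the algorithm of [19].

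Section 2 fixes the model. Section 3 splits the variables between the two decompositions, and Section 4 introduces their common master problem. Sections 5 and 6 present the two couplings, and Section 7 states the lower bounds. Section 8 discusses unsplittable flows. The longer proofs are in the appendices.

## 2 Context

Throughout, $n\ge2$ and $\ell=\ln(2n^2)$. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. We write $|x|$ for the sum of the components of $x$, and $x\circ y$ for the componentwise product. For a set $S$ of indices, $\mathbf 1_S$ is its indicator vector and $x_S=x\circ\mathbf 1_S$. A vector indexed by $S$ is extended by zeros.

### 2.1 Packing polytopes and their two oracles

A set in $\mathbb R^n_+$ is *down-closed* if, along with $x$, it contains every $x'$ with $0\le x'\le x$. A *packing polytope* is a down-closed polytope $Q\subseteq[0,1]^n$ that contains the unit vectors. It is *integral* if its vertices are 0/1 vectors. Its *antiblocker* is the set of its normalized valid inequalities,
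$$Q^\circ=\{g\ge0:\ g\cdot x\le1\ \text{ for all }x\in Q\}.$$
This is again a packing polytope, and $(Q^\circ)^\circ=Q$ [9]. If $Q$ is the stable set polytope of a perfect graph, its facets other than $x\ge 0$ are the maximal clique inequalities, and both $Q$ and $Q^\circ$ are integral [3, 9].

Define on $\mathbb R^n$
$$h(\pi)=\max_{v\in Q}\pi\cdot v,\qquad f(x)=\max_{g\in Q^\circ}g\cdot x .$$
Both functions are nonnegative, nondecreasing, convex and positively homogeneous. For $x\ge0$ and $\lambda>0$, we have $f(x)\le\lambda$ if and only if $x\in\lambda Q$.

The polytope $Q$ is known only through two oracles, which break ties by any fixed measurable rule.

- **Pricing.** $\mathrm{Price}(\pi)$ returns a point $v\in Q$ attaining $h(\pi)$. This is the Dantzig-Wolfe sub-problem.
- **Separation.** $\mathrm{Sep}(x)$ returns a point $g\in Q^\circ$ attaining $f(x)$. For nonzero $x\ge0$, a facet through which the ray from the origin to $x$ leaves $Q$ is such a point. This is the Fenchel sub-problem with directional normalization toward the origin.

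A query with negative components is answered by querying its positive part and setting these components of the answer to zero. Exchanging $Q$ and $Q^\circ$ exchanges the two oracles. We assume exact real arithmetic and count only oracle calls.

### 2.2 The problem to be solved

A *packing instance* consists of $Q$, a known nonempty down-closed polytope $LR_1\subseteq[0,1]^n$, and a known vector $c\ge0$. Its value is
$$z^*=\max\{c\cdot x:\ x\in LR_1\cap Q\}.$$
An *$\alpha$-solution* is a point $\widehat x\in LR_1\cap Q$ together with a cut $g\in Q^\circ$ such that
$$\max\{c\cdot x:\ x\in LR_1,\ g\cdot x\le1\}\le\alpha\,c\cdot\widehat x .$$
It certifies a lower and an upper bound on $z^*$ within a factor $\alpha$.

Our methods solve a more general feasibility problem. Let $\beta,\beta'\ge1$. A *$(\beta,\beta')$-test* receives a nonempty compact convex set $K\subseteq[0,1]^n$, which need not be down-closed. It returns either a point of $K\cap\beta Q$, or a cut $g\in Q^\circ$ with $g\cdot x\ge1/\beta'$ for all $x\in K$.

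**Lemma 1.** *For $0<\eta\le1$, a $\beta\beta'(1+\eta)$-solution of a packing instance is obtained with $O(\log(\ell/\eta))$ $(\beta,\beta')$-tests.*

*Proof.* Let $x^0$ maximize $c$ on $LR_1$, with value $z_0$. If $z_0=0$, return $(0,0)$. Otherwise we maintain two numbers $z_-\le z_+$, a point $\widehat x\in LR_1\cap Q$ of value at least $z_-/\beta$, and a cut $g$ whose bound is at most $\beta'z_+$. Initially $z_-=z_0/n$, $\widehat x=x^0/n$, $z_+=z_0$ and $g=0$.

Test $K=\{x\in LR_1:c\cdot x\ge z\}$ for $z=\sqrt{z_-z_+}$. If a point $x$ is returned, set $\widehat x=x/\beta$ and $z_-=z$. If a cut $g$ is returned, keep it and set $z_+=z$. Indeed, if $x\in LR_1$ and $c\cdot x>\beta'z$, then $zx/(c\cdot x)\in K$, so $g\cdot x\ge c\cdot x/(\beta'z)>1$.

Each test halves $\ln(z_+/z_-)$. We stop when $z_+\le(1+\eta)z_-$. ∎

## 3 Geometric interpretation: splitting the variables

The center of the nontrivial facet of a simplex is a combination of $n$ columns, whereas a single cut describes that facet. For a cube the roles are reversed. The next lemma shows that the variables of any packing polytope split into a part covered by few columns and a part bounded by one dense cut. It is a fractional version of the greedy argument that partitions a perfect graph into $O(\sqrt n)$ cliques and stable sets (see [8]). Part (b) will set the size of the perturbations in Section 6.

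**Lemma 2.**

*(a) Let $1\le b\le n$ be an integer and $a=\lceil2n/b\rceil$. With at most $a+1$ pricing calls, one finds a partition $(I,J)$ of the indices such that*
$$f(\mathbf 1_I)\le a,\qquad h(\mathbf 1_J)\le b.$$

*(b) Suppose that $f(\mathbf 1_S)\le a$ for a set $S$ and an integer $a\ge1$. With $a$ pricing calls, one finds positive integers $(d_i)_{i\in S}$ such that $\sum_{i\in S}d_iu_i\le2n$ for all $u\in Q$, and such that $w=(d_i^{-1/2})_{i\in S}$ satisfies $f(w)\le3\sqrt a$.*

*Proof.* Starting from $R_1=S$, define
$$v^j=\mathrm{Price}(\mathbf 1_{R_j}),\qquad s_j=v^j\cdot\mathbf 1_{R_j},\qquad R_{j+1}=\{i\in S:\ v^1_i+\dots+v^j_i<1\}.$$
An index contributes to the $s_j$ only until its cumulated coverage reaches 1, so it contributes at most 2 in total. Hence $\sum_js_j\le2n$.

(a) Take $S=\{1,\dots,n\}$ and stop at the first $j$ with $s_j\le b$. Then $j-1\le2n/b$. Let $J=R_j$, so that $h(\mathbf 1_J)=s_j\le b$. Its complement satisfies $\mathbf 1_I\le v^1+\dots+v^{j-1}$, so $f(\mathbf 1_I)\le j-1\le a$.

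(b) Let $d_i$ be the number of $j\le a$ with $i\in R_j$. For $u\in Q$,
$$\sum_{i\in S}d_iu_i=\sum_{j\le a}u\cdot\mathbf 1_{R_j}\le\sum_{j\le a}s_j\le2n.$$
If $d_i<a$, then $v_i^1+\dots+v_i^{d_i}\ge1$. Otherwise $w_i=1/\sqrt a$. Thus $w\le\sum_{j\le a}v^j/\sqrt j+\mathbf 1_S/\sqrt a$, and $f(w)\le2\sqrt a+\sqrt a$. ∎

From now on, $a$, $b$, $I$ and $J$ are as in part (a).

## 4 A common master problem

The variables of $I$ are directed by *prices* $p\in\mathbb R^I_{>0}$, which columns will lower. The variables of $J$ are directed by *allowances* $y\in\mathbb R^J_{>0}$, which cuts will lower. All components of $p$ and $y$ are initially $1/n$.

Fix $0<\eta\le1/2$ and let $\delta(s,t)=s\ln(s/t)-s+t$. This function is nonnegative and convex in each argument. The master problem is
$$(M)\qquad\min_{x\in K}\ \sum_{i\in I}p_ie^{\eta x_i}+\sum_{i\in J}\delta\big(\max(x_i,y_i),\,y_i\big).$$
It requires no oracle call. From its solution $x$ we form
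$$p_i'=p_ie^{\eta x_i}\quad(i\in I),\qquad y_i'=\max(x_i,y_i)\quad(i\in J).$$
The analysis uses the usual potentials of multiplicative weights methods. Given a reference point $x^*\in K$, let $D(y)=\sum_{i\in J}\delta(x_i^*,y_i)$.

**Lemma 3.** *The solution of $(M)$ satisfies*
$$|p'|-|p|+D(y')-D(y)\le\eta\,p'\cdot x^*.\tag{1}$$
*For all positive $p,y$, all $v,g\in[0,1]^n$ and all $i\in I$,*
$$|p\circ(\mathbf 1-\eta v)|=|p|-\eta\,p\cdot v,\qquad\ln(1-\eta v_i)\ge-\eta(1+\eta)v_i,\tag{2}$$
$$D\big(y\circ(\mathbf 1-\eta g)\big)\le D(y)-\eta\,g\cdot y+\eta(1+\eta)\,g_J\cdot x^*,\tag{3}$$
$$\ln(np_i)\le\ell+|p|/a.\tag{4}$$
*If $|x_J^*|\le b$, the initial value of $|p|+D(y)$ is at most $b\ell$.*

*Proof.* Let $q_i=\ln(y_i'/y_i)$ for $i\in J$. The objective of $(M)$ is convex and differentiable, with gradient $\eta p'+q$ at $x$. Optimality gives $(\eta p'+q)\cdot(x-x^*)\le0$.

From $1-e^{-s}\le s$ we get $|p'|-|p|\le\eta\,p'\cdot x$ and $y_i'-y_i\le q_iy_i'$. Moreover $q_iy'_i=q_ix_i$, because $q_i>0$ implies $y_i'=x_i$. Therefore
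$$D(y')-D(y)=|y'|-|y|-q\cdot x^*\le q\cdot(x-x^*).$$
Adding these bounds proves (1).

Relations (2) and (3) follow from $-\ln(1-s)\le s+s^2$ on $[0,1/2]$. For (4), write $\ln(np_i)=\ln(na)+\ln(p_i/a)$ and use $a\le2n$. Finally, since $x^*_i\le1$, the initial value is at most $1+|x_J^*|\ln n\le b\ell$. ∎

## 5 A deterministic coupling

### 5.1 Presentation of the method

Let $T_P$ and $T_S$ be the smallest powers of two with $T_P\ge a\ell/\eta^2$ and $T_S\ge b\ell/\eta^2$. The method runs for $N=\max(T_P,T_S)$ iterations. These are divided into $T_P$ consecutive *pricing periods* of equal length and, separately, into $T_S$ consecutive *separation periods* of equal length.

**Algorithm 1.**

1. At each iteration, solve $(M)$ for the current $(p,y)$ and record $x$, $p'$ and $y'$.
2. At the end of a pricing period, let $\bar p$ be the average of $p'$ over the period. Compute $v=\mathrm{Price}(\bar p)$ and set $p\leftarrow\bar p\circ(\mathbf 1-\eta v)$.
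3. At the end of a separation period, let $\bar y$ be the average of $y'$ over the period. Compute $g=\mathrm{Sep}(\bar y)$ and set $y\leftarrow\bar y\circ(\mathbf 1-\eta g)$.
4. After $N$ iterations, return the average $\bar x\in K$ of the master solutions.

### 5.2 Number of sub-problems

**Theorem 1.** *Let $Q$ be a packing polytope, $0<\varepsilon\le1$, and $1\le b\le n$ an integer. There is a deterministic $(2+\varepsilon,1)$-test with $O(n\log n/(b\varepsilon^2))$ pricing calls and $O(b\log n/\varepsilon^2)$ separation calls. Hence a $(2+\varepsilon)$-solution of any packing instance is found with $\tilde O(n/(b\varepsilon^2))$ pricing calls and $\tilde O(b/\varepsilon^2)$ separation calls.*

The proof is in Appendix A. The factor 2 arises because each oracle sees only its own variables, so $f(\bar x)$ can only be bounded by $f(\bar x_I)+f(\bar x_J)$.

## 6 A randomized coupling

### 6.1 Presentation of the method

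To remove the factor 2, each sub-problem must receive the answers of the other. We accumulate a point $X$ to be separated and a vector $\Pi$ to be priced, both initially zero. We also use two random vectors $\xi$ and $\zeta$, supported on $I$ and $J$ respectively.

**Algorithm 2.** Repeat the following steps $N$ times, then return the average $\bar x\in K$ of the master solutions.

1. Solve $(M)$ for the current $(p,y)$, obtaining $x$, $p'$ and $y'$.
2. Set $X\leftarrow X+y'$ and $\Pi\leftarrow\Pi+p'$.
3. With fresh samples of $\xi$ and $\zeta$, compute $g=\mathrm{Sep}(X+\xi)$ and $v=\mathrm{Price}(\Pi+\zeta)$.
4. Set $X\leftarrow X+v_I$ and $\Pi\leftarrow\Pi+g_J$.
5. Set $p\leftarrow p'\circ(\mathbf 1-\eta v)$ and $y\leftarrow y'\circ(\mathbf 1-\eta g)$.

The method can be read as follows.

- The $I$-part of each column enters the next point to be separated, and the $J$-part of each cut enters the next vector to be priced.
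- To first order, Step 4 increases $f(X)$ by $g\cdot v_I$ and $h(\Pi)$ by $v\cdot g_J$. The sum is $g\cdot v$, which is at most 1 because the cut is valid for the column. A similar cancellation underlies the continuous best-response dynamics of Hofbauer and Sorin [15].
- The perturbations make this first-order computation correct on average, as in follow-the-perturbed-leader [16] and stochastic fictitious play [7].

### 6.2 Choice of the perturbations

Let $\xi$ be an integrable random vector supported on $S$ with $\mathbb E\xi\ge0$, and let $F(X)=\mathbb Ef(X+\xi)$. We call $\xi$ an *$\eta$-smoothing of $f$ on $S$ of cost $C$* if $F(0)\le C$ and
$$F(X+u)\le F(X)+u\cdot\mathbb E\,\mathrm{Sep}(X+\xi)+2\eta\tag{5}$$
for all $X\in\mathbb R^n$ and all $u\in Q$ supported on $S$. Smoothings of $h$ are defined by exchanging $Q$ and $Q^\circ$.

**Lemma 4.** *Suppose that $f(\mathbf 1_S)\le a$ for an integer $a\ge1$.*

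*(a) If $Q^\circ$ is integral, independent exponential variables of mean $1/\eta$ form an $\eta$-smoothing of $f$ on $S$ of cost $a\ell/\eta$.*

*(b) In all cases, $a$ pricing calls give a Gaussian $\eta$-smoothing of $f$ on $S$ of cost $3\sqrt{an\ell}/\eta$.*

The proof is in Appendix B. Part (a) adapts the stability argument of Neu and Bartók [21]. Part (b) is Gaussian smoothing [1] with the variances supplied by Lemma 2(b).

### 6.3 Number of sub-problems

**Proposition 1.** *Let $\xi$ and $\zeta$ be $\eta$-smoothings of $f$ on $I$ and of $h$ on $J$, of costs $C$ and $C'$. If $K\cap Q\ne\emptyset$ and*
$$N\ge\frac{C+C'}{\eta}+\frac{(a+b)\ell}{\eta^2},$$
*then the output of Algorithm 2 satisfies $\mathbb Ef(\bar x)\le1+10\eta$.*

*Proof.* Fix $x^*\in K\cap Q$. Let $F(X)=\mathbb Ef(X+\xi)$ and $H(\Pi)=\mathbb Eh(\Pi+\zeta)$, and consider the potential
$$\Lambda=F(X)+H(\Pi)-\Pi\cdot x^*+\frac{|p|+D(y)}{\eta}.$$
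Since $|x_J^*|\le h(\mathbf 1_J)\le b$, its initial value is at most $C+C'+b\ell/\eta$. All its terms stay bounded during the $N$ iterations, so the expectations below exist.

**1) One iteration.** Condition on the past, which determines $x$, $p'$ and $y'$. Let $\gamma\in Q^\circ$ and $\nu\in Q$ be the conditional means of $g$ and $v$. Let $X$ and $\Pi$ denote the values at the start of the iteration.

By the definition of $g$, we have $f(X+y'+\xi)\le f(X+\xi)+g\cdot y'$. Averaging gives $F(X+y')\le F(X)+\gamma\cdot y'$. Now apply (5) at $X+y'$ with $u=v_I$. For every outcome $v$,
$$F(X+y'+v_I)\le F(X)+\gamma\cdot y'+\gamma\cdot v_I+2\eta.$$
In the same way, for every outcome $g$,
$$H(\Pi+p'+g_J)\le H(\Pi)+\nu\cdot p'+\nu\cdot g_J+2\eta.$$
We have $\gamma\cdot\nu_I+\nu\cdot\gamma_J=\gamma\cdot\nu\le1$. Hence the expected increase of $F(X)+H(\Pi)$ is at most
$$1+4\eta+\gamma\cdot y'+\nu\cdot p'.$$

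By (1), (2), (3) and $g_J\cdot x^*\le1$, the increase of $(|p|+D(y))/\eta$ is at most
$$(p'+g_J)\cdot x^*-g\cdot y'-v\cdot p'+\eta.$$
The first term is exactly the increase of $\Pi\cdot x^*$. The next two have mean $-\gamma\cdot y'-\nu\cdot p'$. Thus the expected increase of $\Lambda$ is at most $1+5\eta$.

**2) The final state.** Jensen's inequality and monotonicity give $F\ge f$ and $H\ge h$. Also $h(\Pi)\ge\Pi\cdot x^*$ and $D\ge0$. Hence
$$\Lambda\ge f(X)+|p|/\eta.$$

For $i\in J$ we have $N\bar x_i\le X_i$, because $x_i\le y_i'$ at every iteration. For $i\in I$, the component $X_i$ is the sum of the $v_i$, so (2) gives
$$\ln(np_i)\ge\eta\big(N\bar x_i-(1+\eta)X_i\big).$$
With (4), we obtain $N\bar x\le(1+\eta)X+\eta^{-1}(\ell+|p|/a)\mathbf 1_I$. Therefore
$$Nf(\bar x)\le(1+\eta)f(X)+\frac{a\ell+|p|}{\eta}\le(1+\eta)\Big(\Lambda+\frac{a\ell}{\eta}\Big).$$
Step 1 and the choice of $N$ now give $\mathbb Ef(\bar x)\le(1+\eta)(1+6\eta)\le1+10\eta$. ∎

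**Theorem 2.** *Let $Q$ be a packing polytope and $0<\varepsilon\le1$. Put $\theta=1/2$ if $Q$ and $Q^\circ$ are both known to be integral, $\theta=2/3$ if one of them is, and $\theta=3/4$ otherwise. There is a randomized $(1+\varepsilon,1+\varepsilon)$-test that is always correct and makes $O(n^\theta\log n/\varepsilon^2)$ calls in expectation. Hence a $(1+\varepsilon)$-solution of any packing instance is found with $\tilde O(n^\theta/\varepsilon^2)$ expected calls.*

*Proof.* Take $\eta=\varepsilon/20$.

**1) Parameters.** Apply Lemma 4 to $f$ on $I$ and, exchanging $Q$ and $Q^\circ$, to $h$ on $J$. We use the following choices.

| Integral polytopes | $b$ | $\xi$ | $\zeta$ |
|---|---|---|---|
| $Q$ and $Q^\circ$ | $\lceil n^{1/2}\rceil$ | exponential | exponential |
| $Q$ | $\lceil n^{2/3}\rceil$ | Gaussian | exponential |
| $Q^\circ$ | $\lceil n^{1/3}\rceil$ | exponential | Gaussian |
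| neither | $\lceil n^{1/2}\rceil$ | Gaussian | Gaussian |

Since $a\le3n/b$, each row gives $a+b=O(n^\theta)$ and $C+C'=O(n^\theta\ell/\eta)$. Proposition 1 therefore applies with $N=O(n^\theta\ell/\eta^2)$. The preliminary calls number $O(a+b)$.

**2) Success probability.** We run the method in dimension $n+1$, on $Q\times[0,1]$ and $K\times\{1\}$. The antiblocker of this product is the convex hull of $Q^\circ\times\{0\}$ and the last unit vector. The integrality assumptions are thus preserved, and each new oracle is simulated by one call to the old one.

On $K\times\{1\}$, the function $f$ is replaced by $\max(f,1)$. If $K\cap Q\ne\emptyset$, the nonnegative variable $\max(f(\bar x),1)-1$ has mean at most $\varepsilon/2$. By Markov's inequality, $f(\bar x)\le1+\varepsilon$ with probability at least $1/2$. One separation call checks this event.

**3) The cut.** Let $K'=\{\pi\in[0,1]^n:\pi\cdot x\ge1\text{ for all }x\in K\}$. If $K\cap Q=\emptyset$, then $\min_Kf>1$, and the minimax theorem gives $K'\cap Q^\circ\ne\emptyset$. In this case, Step 2 applied to $Q^\circ$ and $K'$ yields $\pi\in K'$ with $h(\pi)\le1+\varepsilon$ with probability at least $1/2$. One pricing call checks this event, and $g=\pi/(1+\varepsilon)$ is then a correct answer.

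The test performs both runs, omitting the second if $K'$ is empty, and repeats until a check succeeds. The expected number of repetitions is at most 2. The last claim follows from Lemma 1, using accuracy $\varepsilon/5$ in both the test and the lemma. ∎

## 7 Lower bounds

The following bounds hold even if the method only has to return the point $\widehat x$ of an $\alpha$-solution, and even if $LR_1$ is a box. A method must work for every valid tie-breaking rule of the oracles. The proofs are in Appendix C.

**Theorem 3.** *Let $\alpha\ge1$. Suppose that a randomized method makes at most $T_P$ pricing calls and $T_S$ separation calls. Suppose also that it returns $\widehat x\in LR_1\cap Q$ with $c\cdot\widehat x\ge z^*/\alpha$ with probability at least $1/2$, whenever $Q$ is the stable set polytope of a perfect graph on $n$ nodes. Then*
$$(T_P+1)(T_S+1)=\Omega\!\left(\frac{n}{\alpha^3\log^2(2\alpha)}\right).$$

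Taking $T_S=0$ or $T_P=0$ shows that each decomposition alone needs $\Omega(n)$ calls for fixed $\alpha$. The theorem also shows that Theorem 1, and Theorem 2 for perfect graphs, are optimal in $n$ up to logarithms. It applies to always-correct methods with bounded expected numbers of calls, by stopping them at four times each expectation. The proof covers facet generation with a directional normalization toward any point of $Q$.

**Theorem 4.** *Let $1\le\alpha<2$ and let $n$ be even. Suppose that a deterministic method returns $\widehat x\in LR_1\cap Q$ with $c\cdot\widehat x\ge z^*/\alpha$ whenever $Q$ is a 0/1 knapsack polytope given by the two oracles. Then it makes at least $(2-\alpha)n/6-1$ calls on some instance.*

## 8 Application to the unsplittable flow problem

Consider $k$ commodities on $m$ arcs with hard capacities, and forbid each commodity on the arcs whose capacity is smaller than its demand. The product $Q$ of the knapsack polytopes of the arcs is an integral packing polytope of dimension $n\le mk$. A pricing call solves one knapsack problem per arc. A separation call solves one Fenchel sub-problem per arc and keeps the facet crossed first.

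The fractional routings form a convex set $K$. It is not down-closed, but the test of Theorem 2 does not require this. After $\tilde O((mk)^{2/3}/\varepsilon^2)$ expected rounds of sub-problems, we obtain either a routing in $(1+\varepsilon)Q$, or a cut proving that no routing lies in $\lambda Q$ for $\lambda<1/(1+\varepsilon)$.

Here $f(\mathbf 1)\le k$, so the classical width bound for pricing alone is $\tilde O(k/\varepsilon^2)$ rounds. Our bound improves on it when $k$ is much larger than $m^2$. The overflow variables of the soft-capacity model in [19] are not covered.

## 9 Conclusions

For approximate packing relaxations, combining pricing and separation lowers the worst-case number of sub-problems by a polynomial factor. For fixed factors above 2, the trade-off between the two oracles is determined up to logarithms. For fixed factors between 1 and 2, a sublinear bound is possible, and it requires pricing, separation and randomization together.

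In this second range, we have not determined the optimal exponent for general 0/1 packing polytopes. It lies between $1/2$ and $2/3$. It would also be useful to know whether the linear master problems of [19] can achieve a sublinear bound.

## Appendix A. Proof of Theorem 1

*Scheme of the proof.* The run produces finitely many valid inequalities. If some point of $K$ satisfies them all, then $f(\bar x)\le2+5\eta$. Otherwise they aggregate into the required cut.

Take $\eta=\varepsilon/5$. Let $\mathcal C\subseteq Q^\circ$ consist of $\mathbf 1_J/b$, the vectors $g_J$ of all separation periods and, if $I\neq\emptyset$, the vectors $\bar p/h(\bar p)$ of all pricing periods. In Steps 1 and 2, assume that some $x^*\in K$ satisfies $g\cdot x^*\le1$ for all $g\in\mathcal C$.

**1) The variables of $J$.** During a pricing period, $p$ is constant. Since $\bar p\cdot x^*\le\bar p\cdot v$, relation (2) shows that the average of $|p'|-|p|-\eta\,p'\cdot x^*$ over the period is at least $|p_{\rm new}|-|p|$.

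During a separation period, $y$ is constant. By convexity, the average of $D(y')-D(y)$ over the period is at least $D(\bar y)-D(y)$. By (3) and $g\cdot\bar y=f(\bar y)$, this is at least
$$D(y_{\rm new})-D(y)+\eta f(\bar y)-\eta(1+\eta).$$

Average (1) over all iterations and telescope. Let $\varphi$ be the average of $f(\bar y)$ over the separation periods, and let $p$ now denote the final prices. We obtain
$$\frac{|p|-1}{T_P}-\frac{b\ell}{T_S}+\eta(\varphi-1-\eta)\le0.$$
Since $x_J\le y'$ at every iteration, $f(\bar x_J)\le\varphi$. Hence
$$f(\bar x_J)+\frac{|p|}{\eta T_P}\le1+3\eta.\tag{6}$$

**2) The variables of $I$.** By concavity of the logarithm, $\ln\bar p_i$ exceeds the logarithm of the price at the start of its period by at least $\eta$ times the average of $x_i$ over the period. Let $\bar v\in Q$ be the average of the columns. Summing over the periods and using (2),
$$\ln(np_i)\ge\eta T_P\big(\bar x_i-(1+\eta)\bar v_i\big).$$
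With (4) and $f(\mathbf 1_I)\le a$, this gives
$$f(\bar x_I)\le1+\eta+\frac{a\ell+|p|}{\eta T_P}\le1+2\eta+\frac{|p|}{\eta T_P}.$$
Adding (6) yields $f(\bar x)\le2+5\eta=2+\varepsilon$.

**3) The test.** Compute $f(\bar x)$ with one more separation call, and return $\bar x$ if $f(\bar x)\le2+\varepsilon$. Otherwise Steps 1 and 2 show that $\max_{g\in\mathcal C}g\cdot x>1$ for all $x\in K$. By the minimax theorem, some convex combination $g$ of $\mathcal C$ satisfies $g\cdot x>1$ on $K$. It lies in $Q^\circ$ and is found without any oracle call.

The test makes at most $T_P+a+1$ pricing calls and $T_S+1$ separation calls. The last claim of the theorem follows by using accuracy $\varepsilon/2$ in the test and $\varepsilon/5$ in Lemma 1. ∎

## Appendix B. Proof of Lemma 4

Fix $X$ and $u$ as in (5). For $z\in\mathbb R^S$, let $\phi(z)=u\cdot\mathrm{Sep}(X+z)$, which lies in $[0,1]$. Since $f(X+u+\xi)\le f(X+\xi)+\phi(u+\xi)$, inequality (5) follows from
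$$\mathbb E\phi(u+\xi)\le\mathbb E\phi(\xi)+2\eta.\tag{7}$$

**(a)** For each $T\subseteq S$ with $\mathbf 1_T\in Q^\circ$, let $\mu(T)$ be the maximum of $g\cdot X$ over the vertices $g$ of $Q^\circ$ with $g_S=\mathbf 1_T$. By integrality,
$$f(X+z)=\max_T\big(\mu(T)+|z_T|\big).$$
Let $E_T$ be the set of $z$ for which $T$ is the unique maximizer. These sets partition $\mathbb R^S$ up to a null set. On $E_T$ we have $\phi=|u_T|$, and $|u_T|\le1$ because $\mathbf 1_T\in Q^\circ$.

If $z+u\in E_T$, then $z+u_T\in E_T$. Indeed, lowering components outside $T$ leaves the value of $T$ unchanged and increases no other value. Moreover, the density of $u_T+\xi$ is at most $e^{\eta|u_T|}\le e^\eta$ times that of $\xi$. Hence
$$\Pr(u+\xi\in E_T)\le\Pr(u_T+\xi\in E_T)\le e^\eta\Pr(\xi\in E_T).$$
Multiplying by $|u_T|$ and summing gives $\mathbb E\phi(u+\xi)\le e^\eta\,\mathbb E\phi(\xi)$. This implies (7), as $e^\eta\le1+2\eta$.

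For the cost, $f(\xi)\le a\max_i\xi_i$ and $\mathbb E\max_i\xi_i\le(1+\ln n)/\eta\le\ell/\eta$.

**(b)** Take $d$ and $w$ from Lemma 2(b). Let $\xi_i=\sigma w_iZ_i$, where $\sigma=\sqrt n/(2\eta)$ and the $Z_i$ are independent standard Gaussian variables. Since $u_i^2\le u_i$, the Kullback-Leibler divergence between the laws of $u+\xi$ and $\xi$ is
$$\frac1{2\sigma^2}\sum_{i\in S}d_iu_i^2\le\frac n{\sigma^2}=4\eta^2.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt2\,\eta$. This gives (7).

For the cost, $f(\xi)\le\sigma f(w)\max_i\lvert Z_i\rvert$, and this maximum of absolute values has mean at most $\sqrt{2\ln(2n)}$. Hence $\mathbb Ef(\xi)\le3\sqrt{an\ell}/\eta$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 3

*Scheme of the proof.* We hide random bits in a perfect graph. A sample compression argument, in the manner of Littlestone and Warmuth [20], shows that the method has few possible outputs. Each output of high value is very unlikely to be feasible.

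Let $k=\lceil16\alpha\rceil$, and let $\lambda$ be the least positive integer with $\lambda\ge256\alpha\ln(e\lambda)$. Then $\lambda=O(\alpha\log(2\alpha))$. Put
$$r=\lambda(T_P+1),\qquad s=\lambda(T_S+1),\qquad m=rs.$$
It suffices to prove $n<km$. Suppose instead that $n\ge km$.

**1) The instances.** The graph has $r$ *layers*, each made of $s$ *groups* of $k$ nodes. The other $n-km$ nodes are isolated. Nodes in different layers are adjacent, and nodes in different groups of the same layer are not. Independently and with equal probabilities, each group is *open* (a stable set) or *closed* (a clique).

This graph is built from single nodes by disjoint unions and complete joins, so it is perfect. Let $Q$ be its stable set polytope and $c=\mathbf 1$. Let $LR_1$ be the box with upper bound $1/r$ on the layers and $0$ on the isolated nodes. By averaging, we may fix the random bits of the method so that it succeeds with probability at least $1/2$ over the graph.

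**2) The method has few possible outputs.** We grant it stronger oracles. A call specifies any total order on the sets of nodes. A pricing call returns the first stable set, and a separation call returns the first maximal clique. This includes choosing the first clique facet crossed by a given segment.

A stable set meets at most one layer, and we say that it *touches* all $s$ groups of this layer. A maximal clique is either an isolated node, or consists in each layer of one closed group or one node of an open group. In the second case it *touches* these $r$ groups. The *record* of a run is the set of groups touched by its answers, with their open or closed status. It contains at most $sT_P+rT_S\le2m/\lambda$ groups.

Call a set *certified* if it is a stable set, or respectively a maximal clique, in every graph of the family that agrees with the record. Every answer of the run is certified, and every certified set is eligible in the true graph. Hence each answer is the first certified set in the order of its call. By induction on the calls, the record determines the whole run and its output.

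The number of possible outputs is therefore at most
$$\sum_{j\le2m/\lambda}\binom mj2^j\le\lambda^{2m/\lambda}\Big(1+\frac2\lambda\Big)^m\le(e\lambda)^{2m/\lambda}\le e^{m/(128\alpha)}.$$

**3) The optimum is large.** The open groups of a layer together form a stable set, and the average of these $r$ stable sets lies in $LR_1\cap Q$. By Hoeffding's inequality, at least $m/4$ groups are open, except with probability $e^{-m/8}$. In that case $z^*\ge ks/4$, and a successful output has $|x|\ge ks/(4\alpha)$.

**4) A fixed output of high value is rarely feasible.** Fix $x\in LR_1$ with $|x|\ge ks/(4\alpha)$, and let $Y$ be its total weight on closed groups. The closed groups are covered by $s$ cliques, one for each position within a layer. Hence $x\in Q$ implies $Y\le s$.

On the other hand, $Y$ is a sum of independent variables in $[0,k/r]$, and $\mathbb EY=|x|/2\ge ks/(8\alpha)\ge2s$. The Chernoff bound gives
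$$\Pr(x\in Q)\le\Pr\big(Y\le\tfrac12\mathbb EY\big)\le\exp\Big(-\frac{r\,\mathbb EY}{8k}\Big)\le e^{-m/(64\alpha)}.$$

By a union bound over the possible outputs, the success probability is at most $e^{-m/8}+e^{-m/(128\alpha)}$. Since $m\ge(256\alpha)^2$, this is less than $1/2$, a contradiction. ∎

### C.2 Proof of Theorem 4

*Scheme of the proof.* An adversary reveals an ordering of the nodes, one node per call. Two completions of this ordering have optimal values whose ratio is close to 2.

**1) The instances.** Let $n=2m$, and split the nodes into two sets $U$ and $W$ of size $m$. Consider a total order $\prec$ on the nodes whose first element is in $U$. Make $U$ stable and $W$ a clique, and join $u\in U$ to $w\in W$ if and only if $u\prec w$.

A graph that splits into a clique and a stable set whose nodes have nested neighborhoods is a threshold graph. It is perfect, and its stable sets are the 0/1 solutions of one knapsack inequality [4]. Let $Q$ be its stable set polytope. The maximal cliques are the sets
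$$C_u=\{u\}\cup\{w\in W:u\prec w\},\qquad u\in U.$$
Every stable set is contained in $U$ or in one of the stable sets
$$S_w=\{w\}\cup\{u\in U:w\prec u\},\qquad w\in W.$$

Let $LR_1=[0,1]^U\times[0,1/m]^W$, with $c=1/m$ on $U$ and $c=1$ on $W$. Each node contributes at most $1/m$ to the objective.

**2) The adversary.** Suppose that the method makes at most $T$ calls. We may assume $T<m-1$, since otherwise the bound holds. The adversary builds $\prec$ from left to right, starting with any node of $U$. Queries may be taken nonnegative, and a repeated query receives its earlier answer.

On a separation query $x$, it appends the unplaced node $u^*\in U$ with the largest $x_{u^*}$. The clique $C_u$ of each placed $u$ is already determined. In every completion, an unplaced $u$ has $x_u\le x_{u^*}$ and $C_u\cap W\subseteq C_{u^*}\cap W$. Thus the heaviest $C_u$ among the placed $u$ is optimal in every completion, and the adversary returns it.

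On a pricing query $\pi$, it appends the unplaced node $w^*\in W$ with the largest $\pi_{w^*}$. By the same argument, the heaviest set among $U$ and the $S_w$ with $w$ placed is optimal in every completion, and the adversary returns it.

**3) Two completions.** At the end, at most $T+1$ nodes are placed. Let $\tau=(T+1)/m$, and let $U'$ and $W'$ be the sets of unplaced nodes.

If $U'$ is placed before $W'$, then $x_u+|x_{W'}|\le1$ is valid for every $u\in U'$. The unplaced nodes contribute at most 1 in total, so every feasible point has value at most $1+\tau$.

If $W'$ is placed before $U'$, then $U'\cup\{w\}$ is stable for every $w\in W'$. The point $\mathbf 1_{U'}+\mathbf 1_{W'}/m$ is a convex combination of these sets and $U'$. Hence $z^*\ge2-\tau$.

The method returns the same point in both cases, so $\alpha(1+\tau)\ge2-\tau$. Therefore
$$T+1\ge\frac{2-\alpha}{1+\alpha}\,m\ge\frac{(2-\alpha)n}{6}.\qquad∎$$
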